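\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=3cm]{geometry}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[The]{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\G}{\mathcal G}

\begin{document}
\title{Sequential block bootstrap in a Hilbert space: an integral test for convergence in variation norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharipov, Tewes and Wendler proved that the block bootstrap of the partial sum process of Hilbert space-valued data converges almost surely in the Skorohod topology. We strengthen this to convergence in $\psi$-variation norm. For a nonzero limit, such convergence holds if and only if $\int_0^1\exp(-cx^2/\psi(x))\,dx/x$ is finite for all $c>0$. The assumptions on the data are reduced to second moments and an $L_1$-mixingale condition, which covers the Doukhan--Massart--Rio condition. As an application we obtain bootstrap tests that detect many small changes which the CUSUM statistic misses.
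\end{abstract}

\section{Introduction and main results}
\subsection{Introduction}

Many change point statistics for a time series $X_1,\dots,X_n$ with values in a Hilbert space $H$ and mean $\mu$ are functionals of
\[
W_n(t)=\frac1{\sqrt n}\sum_{i=1}^{\lfloor nt\rfloor}(X_i-\mu),\qquad t\in[0,1].
\]
Their limits involve the long run covariance operator, so critical values are commonly obtained by resampling. Sharipov, Tewes and Wendler \cite{STW} showed that $W_n$ and, almost surely, its nonoverlapping block bootstrap version converge to the same Brownian motion in the Skorohod space. They assume $4+\delta$ moments and near epoch dependence on an absolutely regular sequence.

For the sample mean alone, Dehling, Sharipov and Wendler \cite{DSW} had obtained almost sure consistency with $2+\delta$ moments. For finite dimensional data, Calhoun \cite{Cal} proved a bootstrap functional central limit theorem in probability under weak moment and dependence conditions. Other sequential resampling schemes for functional data are treated by Bucchia and Wendler \cite{BW}, by Paparoditis, Wegner and Wendler \cite{PWW} and, in Banach spaces, by Heinrichs and Rodr\'iguez \cite{HR}. These functional limit theorems use the uniform or the Skorohod topology in time. That suffices for the CUSUM statistic. It does not suffice for statistics which add up evidence from arbitrarily many segments of the sample, such as the $q$-variation statistics studied by Danielius \cite{Dan}.

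For $W_n$ itself, stronger topologies have been considered. Invariance principles in H\"older spaces, see Giraudo \cite{Gir} and Kutta, Dette and Wang \cite{KDW}, need more than second moments. In contrast, Norvai\v sa and Ra\v ckauskas \cite{NR} showed that a finite variance is enough for Donsker's theorem in $q$-variation norm, $q>2$, for i.i.d.\ real variables. Results in $q$-variation for dependent finite dimensional processes can be found in \cite{DOP,EFO}. The power scale does not locate the boundary, however. By Taylor \cite{Tay}, the exact variation function of Brownian motion is $x^2/\log\log(1/x)$, up to a constant. Related results on the $2$-variation of i.i.d.\ sums are due to Qian \cite{Qia} and Lewko and Lewko \cite{LL}.

We determine all Young functions $\psi$ for which the sequential block bootstrap converges in $\psi$-variation norm. The answer is an integral test, of the same form as the Chibisov--O'Reilly test for weighted supremum norms (see \cite{CH}). It admits every $\psi$ that is of smaller order than Taylor's function. The stronger topology costs nothing in moments or dependence: we work under a two-sided version of the mixingale condition that Dedecker and Merlev\`ede \cite{DM} use for the ordinary invariance principle in $H$. To our knowledge, the characterization is new even for i.i.d.\ real variables, and almost sure validity of the block bootstrap is new even for $\psi(x)=x^q$.

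The proof approximates the partial sums by a different martingale for each size of increment. The main point is that the differences of all these martingales have a common square integrable envelope.

Sections \ref{SecCLT} and \ref{SecBoot} state the limit theorems for the original and the resampled process. Section \ref{SecApp} applies them to testing for multiple changes. Auxiliary lemmas and all proofs are collected in two appendices.

\subsection{Functional central limit theorem in variation norms}\label{SecCLT}

Let $H$ be a real separable Hilbert space and $D_H[0,1]$ the Skorohod space of $H$-valued c\`adl\`ag functions. A \emph{gauge} is a continuous nondecreasing function $\phi\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A \emph{Young function} is a convex gauge. For a gauge $\phi$, a Young function $\psi$ and $f\in D_H[0,1]$, put
\begin{align*}
V_\phi(f)&=\sup_{0=t_0<\dots<t_m=1}\ \sum_{r=1}^m\phi\big(\|f(t_r)-f(t_{r-1})\|\big),\\
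\|f\|_\psi&=\inf\{c>0: V_\psi(f/c)\le1\}.
\end{align*}
On functions with $f(0)=0$ this is a norm (possibly infinite), and $\sup_t\|f(t)\|\le\psi^{-1}(1)\|f\|_\psi$.

We write $Y_n\Rightarrow^\psi Y$ if there are copies $Y_n'$ of $Y_n$ and $Y'$ of $Y$ on one probability space such that $\|Y_n'-Y'\|_\psi\to0$ in probability. This implies weak convergence in $D_H[0,1]$, denoted by $\Rightarrow$. It also implies convergence in distribution of every measurable functional that is continuous for $\|\cdot\|_\psi$. Our integral test is
\begin{equation}
\int_0^1\exp\Big(-\frac{c\,x^2}{\psi(x)}\Big)\frac{dx}x<\infty\qquad\text{for all }c>0.\tag{I}\label{I}
\end{equation}
It holds if $\psi(x)=o(x^2/\log\log(1/x))$ as $x\to0$, in particular for $x^q$ with $q>2$. It fails for Taylor's function. To measure the size of a gauge we use
\[
[\phi]=\inf\Big\{c>0:\int_0^\infty\exp\Big(-\frac{c\,x^2}{\phi(x)}\Big)\frac{dx}x\le1\Big\}\in(0,\infty].
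\]

Next we describe the dependence. Let $\theta$ be an ergodic, bijective, bimeasurable, measure preserving map of the probability space, and let $X_i=X_0\circ\theta^i$ be $H$-valued with mean $\mu$. Let $\G_0$ be a $\sigma$-field with $\G_0\subset\theta^{-1}\G_0$, and put $\G_i=\theta^{-i}\G_0$ and $E_i=E[\,\cdot\mid\G_i]$. The sequence $(X_i)$ need not be adapted. With
\begin{align*}
\gamma(m)&=\sup_{r\ge m}\big\{E\|E_{-r}X_0-\mu\|+E\|X_0-E_rX_0\|\big\},\\
h(t)&=E\big[\|X_0-\mu\|\,1\{\|X_0-\mu\|>t\}\big],
\end{align*}
our assumption is
\begin{equation}
\Gamma:=E\|X_0-\mu\|^2+\sum_{m=1}^\infty\int_0^\infty\min\{\gamma(m),h(t)\}\,dt<\infty.\tag{M}\label{M}
\end{equation}
For adapted sequences this is the mixingale condition of \cite{DM}, written without quantile functions. For i.i.d.\ variables and for stationary ergodic martingale differences it only asks for second moments.

Now let $(\xi_i)_{i\in\mathbb Z}$ be stationary with strong mixing coefficients $\alpha(m)\to0$, and let $X_i=F((\xi_{i+j})_{j\in\mathbb Z})$ with $F$ measurable. Then $(X_i)$ is called $L_1$-near epoch dependent on $(\xi_i)$ with constants $a_m\to0$ if
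\[
E\big\|X_0-E[X_0\mid\xi_{-m},\dots,\xi_m]\big\|\le a_m .
\]
Put $Q(u)=\inf\{t\ge0:P(\|X_0-\mu\|>t)\le u\}$.

\begin{Lem}\label{NED}
For such a sequence, each of the following implies \eqref{M} with $\G_i=\sigma(\xi_j:j\le i)$.
\begin{enumerate}
\item[(a)] $E\|X_0\|^2<\infty$, $\ \sum_m\int_0^\infty\min\{a_m,h(t)\}\,dt<\infty$ and $\sum_m\int_0^{\alpha(m)}Q^2(u)\,du<\infty$.
\item[(b)] For some $\delta>0$: $E\|X_0\|^{2+\delta}<\infty$, $\ \sum_m m^{1/\delta}a_m<\infty$ and $\sum_m m^{2/\delta}\alpha(m)<\infty$.
\item[(c)] $X_0$ is bounded and $\sum_m(a_m+\alpha(m))<\infty$.
\end{enumerate}
\end{Lem}

The last condition in (a) is that of Doukhan, Massart and Rio \cite{DMR}. They show that, for polynomial mixing rates, it is essentially optimal already for the central limit theorem on the real line.

\begin{The}\label{CLT}
Assume \eqref{M}. Then the series
\begin{equation}
\langle Sx,y\rangle=\sum_{i\in\mathbb Z}E\big[\langle X_0-\mu,x\rangle\langle X_i-\mu,y\rangle\big],\qquad x,y\in H,\label{cov}
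\end{equation}
converges absolutely and defines a positive trace class operator $S$. Let $W$ be a Brownian motion in $H$ such that $W(1)$ has covariance operator $S$.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that $EV_\phi(W_n)\le C[\phi]\Gamma$ for all $n$ and all gauges with $[\phi]<\infty$.
\item[(ii)] If the Young function $\psi$ satisfies \eqref{I}, then $W_n\Rightarrow^\psi W$. If $S\ne0$, the converse holds as well.
\end{enumerate}
\end{The}

Part (i) is an inequality of L\'epingle's type \cite{Lep} for mixingales, and it reaches down to Taylor's function.

\subsection{Sequential bootstrap in variation norms}\label{SecBoot}

We use Carlstein's scheme \cite{Car}, as in \cite{STW}. Let $p=p(n)$ be the block length, $k=\lfloor n/p\rfloor$, and $B_j=\{(j-1)p+1,\dots,jp\}$. The sample $X_1^*,\dots,X_{kp}^*$ is the concatenation of $k$ blocks chosen independently and uniformly from $(X_i)_{i\in B_1},\dots,(X_i)_{i\in B_k}$. Write $P^*$ and $E^*$ for probability and expectation given the data, and put
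\[
W_{n,p}^*(t)=\frac1{\sqrt{kp}}\sum_{i=1}^{\lfloor kpt\rfloor}(X_i^*-E^*X_i^*).
\]
We say that $W^*_{n,p}\Rightarrow_*^\psi W$ almost surely if the convergence $\Rightarrow^\psi$ holds under $P^*$ for almost every realization of the data. It holds in probability if every subsequence has a further subsequence along which it holds almost surely. For the almost sure statement we assume that, for some $\epsilon>0$ and $K_0<\infty$,
\begin{equation}
p(n)=O\Big(\frac n{(\log n)^{1+\epsilon}}\Big),\qquad p(n)\le K_0\,p(n')\ \text{ whenever }2^{l-1}<n,n'\le2^l.\tag{P}\label{P}
\end{equation}
The following is our main result.

\begin{The}\label{Boot}
Assume \eqref{M}, $p\to\infty$ and $p/n\to0$. Let $\psi$ be a Young function and let $W$ be as in Theorem \ref{CLT}.
\begin{enumerate}
\item[(i)] If \eqref{I} holds, then $W^*_{n,p}\Rightarrow_*^\psi W$ in probability.
\item[(ii)] If \eqref{I} and \eqref{P} hold, then $W^*_{n,p}\Rightarrow_*^\psi W$ almost surely.
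\item[(iii)] If \eqref{I} fails and $S\ne0$, there is a constant $c_0>0$ such that, almost surely, $\|W-y\|_\psi\ge c_0$ for all step functions $y$. Hence the convergence fails for every realization of the data and every choice of block lengths.
\end{enumerate}
\end{The}

\begin{Rem}
In \cite{STW} it is assumed that $E\|X_0\|^{4+\delta}<\infty$, $\sum m^2a_m^{\delta/(\delta+3)}<\infty$ and $\sum m^2\beta(m)^{\delta/(\delta+4)}<\infty$, where $\beta(m)\ge\alpha(m)$ are the coefficients of absolute regularity. These conditions imply Lemma \ref{NED}(b) with $\delta=2$. The block lengths there are $O(n^{1-\epsilon})$ and constant on dyadic ranges, so they satisfy \eqref{P}; the requirement $p\to\infty$ is implicit. Thus both theorems of \cite{STW} follow from the case $\psi(x)=x^3$. We do not claim that \eqref{P} is optimal.
\end{Rem}

\section{Application to change point tests}\label{SecApp}

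\subsection{Changes in the mean of $H$-valued data}

We test the hypothesis of a constant mean against an unspecified number of changes. Fix $\psi$ satisfying \eqref{I} and put
\[
T_{n,\psi}=\Big\|W_n-\frac{\lfloor n\,\cdot\rfloor}nW_n(1)\Big\|_\psi,\qquad
T^*_{n,\psi}=\Big\|W^*_{n,p}-\frac{\lfloor kp\,\cdot\rfloor}{kp}W^*_{n,p}(1)\Big\|_\psi .
\]
Neither statistic involves $\mu$. The maximum over partitions in $V_\psi$ can be found by dynamic programming from the $O(n^2)$ increments. The test rejects if $T_{n,\psi}$ exceeds the $(1-\alpha)$-quantile of $T^*_{n,\psi}$ under $P^*$.

\begin{Cor}\label{Level}
Assume \eqref{M}, \eqref{I}, \eqref{P} and $p\to\infty$. Then $T_{n,\psi}$ converges in distribution to $\|(W(t)-tW(1))_{t\in[0,1]}\|_\psi$. Almost surely, $T^*_{n,\psi}$ has the same limit under $P^*$.
\end{Cor}

The test therefore has asymptotic level $\alpha$ whenever the limiting distribution function is continuous and strictly increasing at its $(1-\alpha)$-quantile.

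For the power, suppose that we observe $X_i+\mu_{n,i}$, $i\le n$, with deterministic $\mu_{n,i}\in H$. Since the test is shift invariant, we may assume $\sum_{i\le n}\mu_{n,i}=0$. Put
\[
\Delta_n=\Big\|\frac1{\sqrt n}\sum_{i\le n\,\cdot}\mu_{n,i}\Big\|_\psi,\qquad s_n^2=\frac1n\sum_{i=1}^n\|\mu_{n,i}\|^2 .
\]

\begin{Cor}\label{Power}
Let the assumptions of Corollary \ref{Level} hold for $(X_i)$. If $\Delta_n/(1+\sqrt p\,s_n)\to\infty$, then the rejection probability tends to one.
\end{Cor}

For example, let $\mu_{n,i}$ alternate between $\delta_ne$ and $-\delta_ne$, with $\|e\|=1$, on an even number $K=K_n$ of segments of equal length, and let $p\delta_n^2\to0$. The CUSUM statistic changes by at most $\sqrt n\,\delta_n/K$. So it has the same limit as under the hypothesis if $\delta_n=o(K/\sqrt n)$. On the other hand, $\Delta_n\ge\sqrt n\,\delta_n/(K\psi^{-1}(1/K))$. With $\psi(x)=x^2/\log(e+1/x)$, our test is consistent as soon as
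\[
\delta_n\big/\sqrt{K\log K/n}\to\infty ,
\]
and $K$ need not be known.

\subsection{Changes in the marginal distribution}

For real observations we follow \cite{STW} and regard $1\{X_i\le\cdot\}$ as an element of $H=L^2(w(t)\,dt)$, with $w$ positive, bounded and integrable. Its mean is the distribution function. These elements are bounded, and
\[
\|1\{x\le\cdot\}-1\{y\le\cdot\}\|^2\le\|w\|_\infty|x-y|.
\]
So they are near epoch dependent with constants $2(\|w\|_\infty a_m)^{1/2}$, and Lemma \ref{NED}(c) gives the following.

\begin{Cor}
Let $(X_i)$ be real-valued and $L_1$-near epoch dependent on a strongly mixing sequence, with $\sum_m(\sqrt{a_m}+\alpha(m))<\infty$. Assume \eqref{I}, \eqref{P} and $p\to\infty$. Then the conclusion of Corollary \ref{Level} holds for the statistics computed from $1\{X_i\le\cdot\}$.
\end{Cor}

\appendix

\section{Preliminary results}

Throughout, $C$ is an absolute constant that may change from line to line, and $\|\cdot\|_r$ with a number $r$ is the $L_r$-norm. For a sequence $x=(x_i)$ and an interval $I=(s,t]$ of integers we write $x(I)=x(s,t]=\sum_{i\in I}x_i$. For a finite interval $B$ of integers put
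\[
V_\phi(x;B)=\max\sum_r\phi(\|x(I_r)\|),\qquad \osc(x;B)=\max_{I\subset B}\|x(I)\|,
\]
where the first maximum runs over families of disjoint subintervals of $B$. Let $\mathbb D=\{2^j:j\in\mathbb Z\}$ and $\psi_{b,\rho}(y)=\psi(b\min\{y,\rho\})$. A change of variables shows that $[a\phi(b\,\cdot)]=ab^2[\phi]$ for $a,b>0$.

\begin{Lem}\label{Gauge}
(i) If $[\phi]\le1$, then $\phi(y)\le80y^2$ for all $y$, and
\[
\sum_{\lambda\in\mathbb D}\exp\big(-256\lambda^2/\phi(8\lambda)\big)\le1/\log2 .
\]
(ii) Under \eqref{I}, $[\psi_{b,\rho}]$ is finite for all $b,\rho>0$ and tends to $0$ as $\rho\to0$.
\end{Lem}

\begin{proof}
(i) By monotone convergence, $\int_0^\infty\exp(-x^2/\phi(x))\,dx/x\le1$. Restricting the integral to $[y,e^2y]$ gives $2\exp(-e^4y^2/\phi(y))\le1$, which implies the first claim. Splitting it into the intervals $[8\lambda,16\lambda]$ gives the second.

(ii) For every $c>0$, the integral $\int_0^\infty\exp(-cx^2/\psi_{b,\rho}(x))\,dx/x$ converges at $0$ by \eqref{I}, and at $\infty$ because $\psi_{b,\rho}$ is bounded. By dominated convergence it tends to $0$ as $c\to\infty$, and also as $\rho\to0$.
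\end{proof}

In the next three lemmas $(\G_i)$ is any filtration. Let $\bar D_i\ge0$ be adapted and square integrable, and put
\[
Z_i=\bar D_i^2+E_{i-1}\bar D_i^2 .
\]
An $H$-valued martingale difference sequence $D$ is \emph{dominated} if $\|D_i\|\le\bar D_i$ for all $i$. A \emph{stopped interval} is a set $B=\{i:a<i\le b,\ i<T\}$, where $a<b$ are fixed integers and $T$ is a stopping time. We stop strictly before $T$, as in \cite{MP}. Note that $\{\sigma\in B\}\in\G_\sigma$ for every stopping time $\sigma$.

The first lemma combines a standard self-normalized inequality (compare \cite{BT}) with the good-$\lambda$ method of \cite{Bu73}.

\begin{Lem}\label{Exp}
Let $D$ be dominated and let $x,v,\lambda>0$.
\begin{enumerate}
\item[(i)] For every stopping time $\sigma$, on $\{\sigma<\infty\}$,
\[
P\big(\exists\,t>\sigma:\ \|D(\sigma,t]\|\ge x,\ Z(\sigma,t]\le v\mid\G_\sigma\big)\le4e^{-x^2/(8v)} .
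\]
\item[(ii)] For every stopped interval $B$,
\[
P(\osc(D;B)\ge\lambda)\le C\,E\min\{1,Z(B)/\lambda^2\}^3 .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
(i) We may assume $x>3\sqrt v$, since otherwise the bound exceeds one. Put $f(y)=(v+\|y\|^2)^{1/2}$. Concavity of the square root gives
\[
f(y+z)\le f(y)+\langle y,z\rangle/f(y)+\|z\|^2/(2\sqrt v).
\]
Hence $\|D(\sigma,t]\|\le\sqrt v+\zeta(\sigma,t]+Z(\sigma,t]/(2\sqrt v)$, where
\[
\zeta_i=\langle D(\sigma,i-1],D_i\rangle/f(D(\sigma,i-1]),\qquad i>\sigma,
\]
are real martingale differences with $|\zeta_i|\le\bar D_i$. On the event in question, $\zeta(\sigma,t]\ge x/2$. Since $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$, the process $\exp(u\zeta(\sigma,t]-u^2Z(\sigma,t]/2)$ is a supermartingale. Its maximal inequality with $u=x/(2v)$ gives the claim.

(ii) Let $B'$ be the stopped interval obtained by replacing $T$ with $\min\{T,\inf\{t>a:Z(a,t]>\lambda^2\}\}$. Then $Z(B')\le\min\{Z(B),\lambda^2\}$, and $B'=B$ if $Z(B)\le\lambda^2$. The variable $M=\max_{t\in B'}\|D(a,t]\|$, with $\max\emptyset=0$, is bounded.

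Let $\sigma=\inf\{t>a:\|D(a,t]\|>x\}$, so that $\{M>x\}=\{\sigma\in B'\}$, and let $0<\delta\le1$. Suppose $M>3x$ and $Z(B')\le\delta^2x^2$. Then $\|D(a,\sigma]\|\le2x$, so $\|D(\sigma,t]\|\ge x$ for some $t\in B'$ with $t>\sigma$. By (i),
\[
P(M>3x)\le4e^{-1/(8\delta^2)}P(M>x)+P(Z(B')>\delta^2x^2).
\]
Integrating against $6x^5dx$ and choosing $\delta$ small gives $EM^6\le CEZ(B')^3$. The claim follows from
\[
P(\osc(D;B)\ge\lambda)\le P(Z(B)>\lambda^2)+P(M\ge\lambda/2).\qedhere
\]
\end{proof}

Next we count large increments that occur while $Z$ accumulates little mass. The stopping times in the proof are those of the classical jump inequality, see \cite{PX}.

\begin{Lem}\label{Count}
Let $D$ be dominated, $B$ a stopped interval and $0<v\le\lambda^2/16$. Let $\nu$ be the maximal number of disjoint intervals $I\subset B$ with $\|D(I)\|\ge\lambda$ and $Z(I)\le v$. Then
\[
\lambda^2\|\nu\|_r\le Ce^{-\lambda^2/(256v)}\|Z(B)\|_r,\qquad r=1,2 .
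\]
\end{Lem}

\begin{proof}
Put $\tau_0=a$ and $\tau_{j+1}=\inf\{t>\tau_j:\|D(\tau_j,t]\|\ge\lambda/4\}$. Define
\[
J=\sum_{j\ge1}1\{\tau_j\in B\},\qquad F_v=\sum_{j\ge1}\varepsilon_j,\qquad \varepsilon_j=1\{\tau_{j+1}\in B,\ Z(\tau_j,\tau_{j+1}]\le v\}.
\]
If $I\subset B$ contains no $\tau_j$, then $\|D(I)\|<\lambda/2$. If it contains exactly one and $Z(I)\le v$, then $\|D(I)\|<\lambda/2+\sqrt v+\lambda/4\le\lambda$. So every interval counted by $\nu$ contains two consecutive $\tau_j$, and $\nu\le F_v$.

Let $\kappa=\min\{1,4e^{-\lambda^2/(128v)}\}$. By Lemma \ref{Exp}(i), $E[\varepsilon_j\mid\G_{\tau_j}]\le\kappa1\{\tau_j\in B\}$. Thus $EF_v\le\kappa EJ$. The variables $\varepsilon_j-E[\varepsilon_j\mid\G_{\tau_j}]$ are orthogonal, so $\|F_v\|_2\le\kappa\|J\|_2+(\kappa EJ)^{1/2}$. Since $J\le J^2$, we get
\begin{equation}
\|F_v\|_r\le2\sqrt\kappa\,\|J\|_r,\qquad r=1,2.\label{fast}
\end{equation}
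Let $v_0$ be a small absolute multiple of $\lambda^2$ for which $2\sqrt\kappa\le1/2$. Clearly
\[
J\le1\{\tau_1\in B\}+F_{v_0}+Z(B)/v_0 .
\]
By Lemma \ref{Exp}(ii), $P(\tau_1\in B)\le CE(Z(B)/\lambda^2)^r$. As $J$ is bounded, \eqref{fast} for $v_0$ yields $\|J\|_r\le C\lambda^{-2}\|Z(B)\|_r$. Insert this in \eqref{fast} for $v$.
\end{proof}

Let $(x_i)$ be $H$-valued and $(R_i)$ nonnegative random variables, not necessarily adapted. We say that $x$ is \emph{controlled by} $(Z,R)$ if for every $\lambda\in\mathbb D$ there is a dominated martingale difference sequence $D^\lambda$ such that
\begin{equation}
\|x(I)-D^\lambda(I)\|\le\lambda+R(I)/\lambda\qquad\text{for all finite intervals }I.\label{control}
\end{equation}
The next proof uses Taylor's division into good and bad intervals \cite{Tay}, with length measured by $Z$.

\begin{Lem}\label{Key}
Let $x$ be controlled by $(Z,R)$, let $[\phi]\le1$, and let $B=\{i:a<i\le b,\ i<T\}$ be a stopped interval. There is a $\G_b$-measurable $U(B)\ge0$ such that
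\[
V_\phi(x;B)+\osc(x;B)^2\le U(B)+CR(B),
\]
and, with an absolute constant $C_0$,
\[
E_aU(B)\le C_0E_aZ(B),\qquad EU(B)^2\le CEZ(B)^2 .
\]
\end{Lem}

\begin{proof}
Put $v_\lambda=2^{-17}\phi(8\lambda)$. By Lemma \ref{Gauge}, $\phi(8\lambda)\le5120\lambda^2$, so $v_\lambda\le\lambda^2/16$. Let $\nu_\lambda$ be the count of Lemma \ref{Count} for $D^\lambda$, $\lambda$ and $v_\lambda$. Let
\[
\Lambda=\sup\{\lambda\in\mathbb D:\osc(D^\lambda;B)\ge\lambda\},\qquad\sup\emptyset=0 .
\]
Given $I\subset B$ with $x(I)\ne0$, choose $\lambda\in\mathbb D$ with $4\lambda\le\|x(I)\|<8\lambda$. By \eqref{control}, $R(I)\ge\lambda^2$ or $\|D^\lambda(I)\|\ge\lambda$. This shows $\osc(x;B)^2\le64(R(B)+\Lambda^2)$.

If $R(I)\ge\lambda^2$ or $Z(I)>v_\lambda$, then $\phi(\|x(I)\|)\le C(R(I)+Z(I))$. In a disjoint family, at most $\nu_\lambda$ of the remaining intervals belong to a given $\lambda$. So the first claim holds with
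\[
U(B)=C\Big(Z(B)+\Lambda^2+\sum_{\lambda\in\mathbb D}\lambda^2\nu_\lambda\Big).
\]
Let $r\in\{1,2\}$. By Lemma \ref{Exp}(ii),
\[
E\Lambda^{2r}\le C\,E\sum_{\lambda\in\mathbb D}\lambda^{2r}\min\{1,Z(B)/\lambda^2\}^3\le CEZ(B)^r .
\]
By Lemmas \ref{Count} and \ref{Gauge}(i), $\sum_\lambda\lambda^2\|\nu_\lambda\|_r\le C\|Z(B)\|_r$. Hence $\|U(B)\|_r\le C_0\|Z(B)\|_r$.

Finally, for $A\in\G_a$, the set that equals $B$ on $A$ and is empty off $A$ is again a stopped interval. The case $r=1$ for these sets gives the conditional bound.
\end{proof}

Any square integrable martingale difference sequence $D$ is controlled, with $D^\lambda=D$, $\bar D_i=\|D_i\|$ and $R=0$. Therefore
\begin{equation}
EV_\phi(D;(0,n])\le C[\phi]\,E\|D(0,n]\|^2\qquad\text{if }[\phi]<\infty.\label{mart}
\end{equation}
The almost sure version of Lemma \ref{Key} needs only first moments of $Z$ and $R$.

\begin{Lem}\label{AS}
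Let $x$ be controlled by $(Z,R)$, where $(Z_i)_{i\in\mathbb Z}$ and $(R_i)_{i\in\mathbb Z}$ are stationary, ergodic and integrable. For $l\ge1$ let $[\phi_l]\le1$, and let $\mathcal B_l$ be a nonrandom family of disjoint subintervals of $(0,2^l]$ of length at most $p_l$. If $\sum_lp_l2^{-l}<\infty$, then almost surely
\[
\limsup_{l\to\infty}2^{-l}\sum_{B\in\mathcal B_l}\big\{V_{\phi_l}(x;B)+\osc(x;B)^2\big\}\le C(EZ_0+ER_0).
\]
\end{Lem}

\begin{proof}
We first show, by a rising sun argument, that
\begin{equation}
\Sigma:=\sum_l4^{-l}\sum_{B\in\mathcal B_l}Z(B)^2<\infty\qquad\text{a.s.}\label{Sigma}
\end{equation}
Fix $K>EZ_0$. Call $t\in\mathbb Z$ a cut point if $Z(s,t]\le K(t-s)$ for all $s<t$. By the ergodic theorem, the two-sided walk with steps $Z_i-K$ tends to $+\infty$ at $-\infty$ and to $-\infty$ at $+\infty$. Its minimizers over half lines $(-\infty,n]$ are cut points. So the set of cut points is unbounded in both directions.

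Let $\ell_s$ be the distance from $s$ to the next cut point if $s$ is a cut point, and $\ell_s=0$ otherwise. This sequence is stationary, $Z(s,s+\ell_s]\le K\ell_s$, and
\[
E\ell_0=\sum_{j\ge0}P(\ell_{-j}>j)=1,
\]
because $\ell_{-j}>j$ means that $-j$ is the last cut point $s_0\le0$.

If $s$ is the last cut point not exceeding the right end of $B$, then $Z(B)\le K|B|+Z(B\cap(s,s+\ell_s])$. Since the intervals in $\mathcal B_l$ are disjoint,
\[
\sum_{B\in\mathcal B_l}Z(B)^2\le2K^2\Big(p_l2^l+\ell_{s_0}^2+\sum_{s=1}^{2^l}\ell_s^2\Big).
\]
So \eqref{Sigma} follows if $\sum_{s\ge1}\ell_s^2/s^2<\infty$. This holds almost surely, since $\ell_s\le s$ eventually by the Borel--Cantelli lemma, and $\sum_ss^{-2}E[\ell_0^21\{\ell_0\le s\}]\le CE\ell_0$.

Now fix $L>0$ and define the stopping time
\[
T=\inf\Big\{t\ge1:\sum_l4^{-l}\sum_{B\in\mathcal B_l}Z(B\cap(0,t])^2>L\Big\}.
\]
With $B^T=\{i\in B:i<T\}$ we have $\sum_l4^{-l}\sum_BZ(B^T)^2\le L$. For $B=(a,b]\in\mathcal B_l$ put $\zeta_B=U(B^T)-C_0Z(B^T)$, where $U$ is given by Lemma \ref{Key} for $\phi_l$. Then $\zeta_B$ is $\G_b$-measurable, $E_a\zeta_B\le0$ and $E\zeta_B^2\le CEZ(B^T)^2$. For fixed $l$, the variables $\zeta_B-E_a\zeta_B$ are orthogonal. By Chebyshev's inequality, for every $\varepsilon>0$,
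\[
\sum_lP\Big(\sum_{B\in\mathcal B_l}\zeta_B>\varepsilon2^l\Big)\le CL/\varepsilon^2 .
\]
On $\{\Sigma\le L\}$ we have $T=\infty$. The Borel--Cantelli lemma, Lemma \ref{Key} and the ergodic theorem for $Z$ and $R$ give the claim on this event. Let $L\to\infty$.
\end{proof}

The next lemma shows that \eqref{M} provides a control. It uses Gordin's decomposition \cite{Gor}, and it links truncation level and lag through one parameter, as in Rio's quantile method \cite{Rio}. The additional step is the envelope bound \eqref{envelope}. Stationary sequences are now of the form $Y_i=Y_0\circ\theta^i$, and hence ergodic.

\begin{Lem}\label{Dec}
Assume \eqref{M} and $\mu=0$. For $N\ge0$ there are stationary sequences $X^{(N)}$, with $X^{(0)}=0$, and bounded stationary martingale difference sequences $d^{(N)}$ with the following properties.
\begin{enumerate}
\item[(i)] $\|X^{(N)}(I)-d^{(N)}(I)\|\le b_N$ for all $I$, with a constant $b_N$.
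\item[(ii)] $X-X^{(N)}$ is controlled by a stationary pair $(Z,R)$ with $EZ_0+ER_0\le\Gamma_N$, where $\Gamma_0\le C\Gamma$ and $\Gamma_N\to0$.
\item[(iii)] $d_0^{(N)}$ converges in $L_2$ to a martingale difference $d_0$.
\end{enumerate}
Moreover, the series \eqref{cov} converges absolutely.
\end{Lem}

\begin{proof}
We may assume $E\|X_0\|>0$; then $\gamma(m)\to0$. For $u>0$ put
\[
m(u)=\min\{m\ge1:\gamma(m)\le u\},\qquad q(u)=\min\{t\ge0:h(t)\le u\}.
\]
Then $m(u)=1+\sum_{m\ge1}1\{\gamma(m)>u\}$ and $q(u)=\int_0^\infty1\{h(t)>u\}\,dt$. By Fubini's theorem, $\int_0^\infty m(u)q(u)\,du=\Gamma$. For $j\ge0$ let
\[
u_j=2^{-j}E\|X_0\|,\quad m_j=m(u_j),\quad q_j=q(u_j),\quad w_j=m_jq_ju_j .
\]
The sequences $m_j$ and $q_j$ are nondecreasing, $q_0=0<q_1$, and $\sum_jw_j\le2\Gamma$. Define
\[
X_0^{(j)}=(E_{m_j}-E_{-m_j})\big[X_01\{\|X_0\|\le q_j\}\big],\qquad Y^j=X^{(j)}-X^{(j-1)}\quad(j\ge1).
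\]
Then $\|X_0^{(j)}\|\le2q_j$ and $E\|X_0-X_0^{(j)}\|\le\gamma(m_j)+2h(q_j)\le3u_j$. Hence $X=\sum_{j\ge1}Y^j$ almost surely, and
\begin{equation}
\|Y_0^j\|\le4q_j,\quad E\|Y_0^j\|\le9u_j,\quad E_{m_j}Y_0^j=Y_0^j,\quad E_{-m_j}Y_0^j=0.\label{atom}
\end{equation}

Put $g_t^j=\sum_{i\in\mathbb Z}(E_tY_i^j-1\{i\le t\}Y_i^j)$. Only terms with $|i-t|<m_j$ are nonzero, so $\|g_t^j\|_r\le3m_j\|Y_0^j\|_r$ for $1\le r\le\infty$. The variables
\[
\eta_t^j=Y_t^j+g_t^j-g_{t-1}^j=\sum_i(E_t-E_{t-1})Y_i^j
\]
are bounded stationary martingale differences, and
\begin{equation}
\|Y^j(I)-\eta^j(I)\|\le24m_jq_j\qquad\text{for all }I.\label{cob}
\end{equation}
So (i) holds with $d^{(N)}=\sum_{1\le j\le N}\eta^j$.

We claim that
\begin{equation}
E\Big(\sum_{j>N}\|\eta_0^j\|\Big)^2\le C\sum_{j>N}w_j.\label{envelope}
\end{equation}
Let $s_j(n)=(\sum_{i=1}^n\|\eta_i^j\|^2)^{1/2}$. Burkholder's inequality in Hilbert space \cite{Bu91} states that $\|s_j(n)\|_r\le C_r\|\eta^j(0,n]\|_r$ for $1<r<\infty$. We have $\|\eta^j(0,m_j]\|_r\le7m_j\|Y_0^j\|_r$, so \eqref{atom} gives
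\[
\|s_j(m_j)\|_r\le Cm_jq_j^{1-1/r}u_j^{1/r},\qquad r\in\{4/3,4\}.
\]
Let $j\le j'$. The triangle inequality in $L_2$, applied to $s_j^2$, gives $\|s_j(m_{j'})\|_4^2\le2(m_{j'}/m_j)\|s_j(m_j)\|_4^2$. By stationarity and the inequalities of Cauchy--Schwarz and H\"older,
\begin{align*}
E\|\eta_0^j\|\|\eta_0^{j'}\|&\le m_{j'}^{-1}\|s_j(m_{j'})\|_4\,\|s_{j'}(m_{j'})\|_{4/3}\\
&\le C(m_jm_{j'})^{1/2}q_j^{3/4}q_{j'}^{1/4}u_j^{1/4}u_{j'}^{3/4}\ \le\ C\,2^{-(j'-j)/4}(w_jw_{j'})^{1/2}.
\end{align*}
Summing over $N<j\le j'$ proves \eqref{envelope}, and with it (iii).

For (ii), fix $N$, put $L_j=24\sum_{N<r\le j}m_rq_r$, and define
\[
\bar D_i=\sum_{j>N}\|\eta_i^j\|,\qquad R_i=\sum_{j>N}L_j\|Y_i^j\|,\qquad D^\lambda=\sum_{j>N,\ L_j\le\lambda}\eta^j .
\]
In $(X-X^{(N)})(I)-D^\lambda(I)$, the indices with $L_j\le\lambda$ contribute at most $\lambda$ in norm, by \eqref{cob}. The others contribute at most $R(I)/\lambda$. This is \eqref{control}. Since $\sum_{j\ge r}u_j=2u_r$, we have $ER_0\le C\sum_{j>N}w_j$. Together with \eqref{envelope}, this proves (ii) with $\Gamma_N=C\sum_{j>N}w_j$.

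Finally, fix unit vectors $x,y$ and write $c_i(U,V)=E[\langle U_0,x\rangle\langle V_i,y\rangle]$. The variables $\|X_0^{(N)}\|^2$ are uniformly integrable, so $X_0^{(N)}\to X_0$ in $L_2$. Telescoping gives
\[
c_i(X,X)=\sum_{j\ge1}\big\{c_i(Y^j,X^{(j)})+c_i(X^{(j-1)},Y^j)\big\}.
\]
The last two properties in \eqref{atom} also hold for $X^{(j)}$ and $X^{(j-1)}$. So the $j$th term vanishes for $|i|\ge2m_j$, and it is always at most $36q_ju_j$ in modulus. Hence $\sum_i|c_i(X,X)|\le C\Gamma$.
\end{proof}

The last two lemmas allow us to pass from the Skorohod topology to the variation norm, and to remove incomplete bootstrap blocks. Let $(e_r)$ be an orthonormal basis of $H$ and $\Pi_r$ the projection onto the span of $e_1,\dots,e_r$.

\begin{Lem}\label{Upgrade}
Let $W$ be a Brownian motion in $H$. For each $n$, let $Y_n(t)=\sum_{i\le k_nt}D_{n,i}$ with square integrable martingale differences $D_{n,1},\dots,D_{n,k_n}$.
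\begin{enumerate}
\item[(i)] If $\Pi_rY_n\Rightarrow\Pi_rW$ for all $r$ and $\lim_r\limsup_nE\|Y_n(1)-\Pi_rY_n(1)\|^2=0$, then $Y_n\Rightarrow W$.
\item[(ii)] Let $G_n$ be any random elements of $D_H[0,1]$ with $G_n\Rightarrow W$. Suppose there is $K<\infty$ with $EV_\phi(G_n)\le K[\phi]$ for all $n$ and all gauges with $[\phi]<\infty$. Then \eqref{I} implies $G_n\Rightarrow^\psi W$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) By Doob's inequality, $\lim_r\limsup_nE\sup_t\|Y_n(t)-\Pi_rY_n(t)\|^2=0$. Also $\Pi_rW\to W$ uniformly, almost surely. The claim follows by the usual approximation argument \cite[Theorem 4.2]{Bil}.

(ii) By Skorohod's representation and the continuity of $W$, we may assume that $G_n\to W$ uniformly, almost surely. Since $V_\phi$ is lower semicontinuous, Fatou's lemma gives $EV_\phi(W)\le K[\phi]$.

Fix $\varepsilon,\rho>0$ and let $\phi=\psi_{2/\varepsilon,\rho}$. Suppose $\sup_t\|G_n(t)-W(t)\|\le\rho$. If $y$ and $z$ are the increments of $G_n$ and $W$ over an interval, then $\|y-z\|\le2\min\{\rho,\max\{\|y\|,\|z\|\}\}$. Therefore $V_\psi((G_n-W)/\varepsilon)\le V_\phi(G_n)+V_\phi(W)$. By Markov's inequality,
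\[
\limsup_nP(\|G_n-W\|_\psi>\varepsilon)\le2K[\psi_{2/\varepsilon,\rho}].
\]
Let $\rho\to0$ and use Lemma \ref{Gauge}(ii).
\end{proof}

\begin{Lem}\label{Rest}
Let $x_1,\dots,x_{kp}\in H$ be fixed, with block bootstrap sample $(x_i^*)$. Put $Y^*(t)=\sum_{i\le kpt}(x_i^*-E^*x_i^*)$ and $\tilde Y^*(t)=Y^*(\lfloor kt\rfloor/k)$. For every Young function $\psi$,
\[
E^*V_\psi(Y^*-\tilde Y^*)\le2\sum_{j=1}^kV_\psi(4x;B_j).
\]
\end{Lem}

\begin{proof}
The function $G=Y^*-\tilde Y^*$ vanishes at the points $j/k$. Split every interval of a partition at the first and the last such point that it contains, if any. Since $\psi(y+z)\le\psi(2y)+\psi(2z)$, $V_\psi(G)$ is at most the sum of the $\psi$-variations of $2G$ over the cells $[(j-1)/k,j/k]$.

In a partition of the $j$th cell, all increments of $G$ but the last are sums of $x_i^*-E^*x_i^*$ over disjoint subintervals of $B_j$. The last one is minus the sum over a subinterval. By convexity, the cell contributes at most
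\[
2V_\psi(2(x^*-E^*x^*);B_j)\le V_\psi(4x^*;B_j)+V_\psi(4E^*x^*;B_j).
\]
The first term has expectation $k^{-1}\sum_{j'}V_\psi(4x;B_{j'})$. By Jensen's inequality, this also bounds the second.
\end{proof}

\section{Proofs of the main results}

We assume $\mu=0$ throughout.

\begin{proof}[Proof of Lemma \ref{NED}]
We work on the sequence space of $(\xi_i)$, where the shift is ergodic by strong mixing. For square integrable $H$-valued $U,V$ whose $\sigma$-fields have mixing coefficient $\alpha$, the covariance inequality of \cite{MPU} reads
\[
|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\int_0^\alpha Q_{\|U\|}(u)\,Q_{\|V\|}(u)\,du,
\]
where $Q_{\|U\|}$ and $Q_{\|V\|}$ are the upper quantile functions. Let $V=E[X_0\mid\xi_{-m},\dots,\xi_m]$ and $r\ge2m$, and take $U=E_{-r}V/\|E_{-r}V\|$, with $0/0=0$. This gives
\[
E\|E_{-r}V\|\le C\int_0^{\alpha(m)}Q_{\|V\|}\le C\int_0^{\alpha(m)}Q .
\]
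The second step uses $\int_0^aQ_{\|V\|}=\inf_{t\ge0}\{ta+E(\|V\|-t)^+\}$ and Jensen's inequality. Also $E\|X_0-E_rX_0\|\le2a_m$. Hence $\gamma(2m)\le3a_m+C\int_0^{\alpha(m)}Q$.

The function $\Theta(y)=\int_0^\infty\min\{y,h(t)\}\,dt$ is nondecreasing, subadditive and bounded by $E\|X_0\|^2$. Since $\min\{\int_0^aQ,h(t)\}=\int_0^aQ\,1\{Q>t\}$, we have $\Theta(\int_0^aQ)=\int_0^aQ^2$. As $\gamma$ is nonincreasing, (a) implies \eqref{M}.

Clearly (c) implies (a). For (b), put $t_m=m^{1/\delta}$ and use
\[
\Theta(a_m)\le t_ma_m+\int_{t_m}^\infty h,\qquad\int_0^{\alpha(m)}Q^2\le t_m^2\alpha(m)+E\big[\|X_0\|^21\{\|X_0\|>t_m\}\big].
\]
In both bounds, the last terms sum to at most $E\|X_0\|^{2+\delta}$. So (b) implies (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{CLT}]
By Lemma \ref{Dec} with $N=0$, the sequence $X$ is controlled with $EZ_0+ER_0\le C\Gamma$. Lemma \ref{Key}, applied to $B=(0,n]$ and the gauge $n\phi(\cdot/\sqrt n)/[\phi]$, gives (i).

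Lemmas \ref{Key} and \ref{Dec} and Doob's inequality give
\[
\frac1nE\osc(X-d;(0,n])^2\le C\Big(\Gamma_N+\frac{b_N^2}n+E\|d_0-d_0^{(N)}\|^2\Big).
\]
Letting $n\to\infty$ and then $N\to\infty$, we see that the left side tends to $0$. Hence the covariances of $W_n(1)$ converge to those of $d_0$. Since \eqref{cov} converges absolutely, $S$ is the covariance operator of $d_0$, and so it is positive and of trace class.

The finite dimensional projections of $d$ are stationary ergodic square integrable martingale differences, so they satisfy the classical invariance principle. By Lemma \ref{Upgrade}(i), the normalized partial sum process of $d$ converges to $W$, and therefore $W_n\Rightarrow W$. Under \eqref{I}, part (i) and Lemma \ref{Upgrade}(ii) give $W_n\Rightarrow^\psi W$. The converse follows from Theorem \ref{Boot}(iii), whose proof below concerns only $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Boot}]
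Put $x_i=X_i/\sqrt{kp}$. We show that the following statements hold in probability, and almost surely under \eqref{P}:
\begin{align}
&\max_{j\le k}\osc(x;B_j)\to0,\label{c1}\\
&\sum_{j=1}^k\big\|A\big(x(B_j)-k^{-1}x(0,kp]\big)\big\|^2\to E\|Ad_0\|^2&&\text{for each bounded operator }A,\label{c2}\\
&\sum_{j=1}^kV_\psi(bx;B_j)\to0&&\text{for each }b>0.\label{c3}
\end{align}

\emph{Step 1: the approximation error.} Let $[\phi]\le1$, $y=(X-X^{(N)})/\sqrt{kp}$ and
\[
\Psi_{n,N}=\sum_{j=1}^k\big\{V_\phi(y;B_j)+\osc(y;B_j)^2\big\}.
\]
We claim that
\begin{equation}
E\Psi_{n,N}\le C\Gamma_N,\qquad\text{and under \eqref{P}}\qquad\limsup_n\Psi_{n,N}\le CK_0\Gamma_N\quad\text{a.s.}\label{Psi}
\end{equation}
The first bound follows from Lemmas \ref{Dec}(ii) and \ref{Key}, with the gauge $kp\,\phi(\cdot/\sqrt{kp})$.

For the second, let $p_l=\max\{p(n):2^{l-1}<n\le2^l\}$, so that $\sum_lp_l2^{-l}<\infty$. Put $\phi_l=2^{l-2}\phi(2^{1-l/2}\,\cdot)$, so that $[\phi_l]=[\phi]$. Consider the intervals
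\[
J_{l,r}=(rp_l,(r+2)p_l]\cap(0,2^l],\qquad r\ge0 .
\]
Let $2^{l-1}<n\le2^l$. Every block $B_j$ lies in some $J_{l,r}$, each $J_{l,r}$ contains at most $2K_0$ blocks, and $kp>2^{l-2}$. Therefore
\[
\Psi_{n,N}\le8K_0\,2^{-l}\sum_r\big\{V_{\phi_l}(X-X^{(N)};J_{l,r})+\osc(X-X^{(N)};J_{l,r})^2\big\}.
\]
Applying Lemma \ref{AS} separately to even and to odd $r$ proves \eqref{Psi}.

\emph{Step 2: bounded martingale differences.} Fix $N$ and $A$, and let $D=Ad^{(N)}$. In this step, $c>0$ denotes constants that do not depend on $n$. Lemma \ref{Exp}(i) with constant $\bar D_i$ gives, for all $a$, $m\ge1$ and $z>0$,
\[
P\big(\osc(D;(a,a+m])^2\ge zm\mid\G_a\big)\le4e^{-cz}.
\]
In particular, the martingale differences
\[
\zeta_j=\frac1p\Big(\|D(B_j)\|^2-\sum_{i\in B_j}\|D_i\|^2\Big)
\]
have uniformly exponential conditional tails. So $E_{(j-1)p}\,e^{u\zeta_j}\le e^{u^2/c}$ for $|u|\le c$. For fixed $\varepsilon>0$ we conclude that
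\begin{gather*}
P\Big(\Big|\sum_{j\le k}\zeta_j\Big|\ge\varepsilon k\Big)\le2e^{-ck},\qquad P\big(\|D(0,kp]\|^2\ge\varepsilon k^2p\big)\le4e^{-ck},\\
P\Big(\max_{j\le k}\osc(D;B_j)^2\ge\varepsilon kp\Big)\le4ke^{-ck}.
\end{gather*}
These bounds tend to $0$. Under \eqref{P} we have $k/\log n\to\infty$, so they are summable in $n$. Moreover,
\[
\frac1{kp}\sum_j\big\|D(B_j)-k^{-1}D(0,kp]\big\|^2=\frac1k\sum_j\zeta_j+\frac1{kp}\sum_{i=1}^{kp}\|D_i\|^2-\frac{\|D(0,kp]\|^2}{k^2p}.
\]
With the ergodic theorem, this proves \eqref{c1} and \eqref{c2} for $d^{(N)}$ in place of $X$, with limit $E\|Ad_0^{(N)}\|^2$.

\emph{Step 3: proof of \eqref{c1}--\eqref{c3}.} The left side of \eqref{c1} and the square root of the left side of \eqref{c2} are seminorms in $x$. Both are bounded by $\max\{1,\|A\|\}(\sum_j\osc(x;B_j)^2)^{1/2}$. By Lemma \ref{Dec}(i), replacing $X$ with $d^{(N)}$ changes them by at most
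\[
\max\{1,\|A\|\}\big(\Psi_{n,N}^{1/2}+b_N/\sqrt p\big).
\]
Let $n\to\infty$ and then $N\to\infty$. Step 2, \eqref{Psi} and Lemma \ref{Dec}(iii) give \eqref{c1} and \eqref{c2}.

If $\max_j\osc(x;B_j)\le\rho$, the sum in \eqref{c3} equals $\sum_jV_{\psi_{b,\rho}}(x;B_j)$. This is at most $[\psi_{b,\rho}]\Psi_{n,0}$, where $\Psi_{n,0}$ is formed with $\phi=\psi_{b,\rho}/[\psi_{b,\rho}]$. Let $n\to\infty$ and then $\rho\to0$ along a sequence. Now \eqref{c3} follows from \eqref{c1}, \eqref{Psi} and Lemma \ref{Gauge}(ii).

\emph{Step 4: proof of (i) and (ii).} We use \eqref{c3} for $b\in\mathbb N$, and \eqref{c2} for the identity and the operators $\langle\cdot,e_r+e_s\rangle e_1$. Together with \eqref{c1}, these are countably many statements. Under \eqref{P} they hold simultaneously almost surely. Without \eqref{P}, this is true along a subsequence of any given subsequence. Fix a realization of the data for which they hold.

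In the notation of Lemma \ref{Rest}, $W_{n,p}^*=Y^*$. Under $P^*$, the process $\tilde Y^*$ is the partial sum process of $k$ centered i.i.d.\ variables. Their norms tend to zero uniformly, by \eqref{c1}. The left side of \eqref{c2} equals $E^*\|A\tilde Y^*(1)\|^2$. So the entries and the trace of the covariance operator of $\tilde Y^*(1)$ converge to those of $S$. The finite dimensional invariance principle for independent arrays under Lindeberg's condition and Lemma \ref{Upgrade}(i) give $\tilde Y^*\Rightarrow W$. By \eqref{mart} and Lemma \ref{Upgrade}(ii), $\tilde Y^*\Rightarrow^\psi W$.

Lemma \ref{Rest} and \eqref{c3} give $E^*V_\psi(b(Y^*-\tilde Y^*))\to0$ for all $b$. Hence $\|Y^*-\tilde Y^*\|_\psi\to0$ in $P^*$-probability. With an independent uniform variable, the copies of $\tilde Y^*$ in the coupling with $W$ extend to copies of the pairs $(\tilde Y^*,Y^*)$. The triangle inequality gives $W^*_{n,p}\Rightarrow^\psi W$ under $P^*$.

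\emph{Step 5: proof of (iii).} We adapt the covering argument of \cite{Tay}. Let the integral in \eqref{I} diverge for some $c>0$. Splitting it into dyadic intervals shows that
\[
\sum_{s\ge0}e^{-z_s^2}=\infty,\qquad\text{where }z_s^2=c\,4^{-s-1}/\psi(2^{-s}).
\]
Choose a unit vector $e$ with $\sigma^2=\langle Se,e\rangle>0$. Put $L=8/(c\sigma^2)$ and $r_s=L\psi(2^{-s})$. By convexity, $r_{s+1}\le r_s/2$. So for fixed $t\in(0,1)$ and large $s$, the events
\[
A_s(t)=\big\{|\langle W(t+r_s)-W(t+r_s/2),e\rangle|\ge2^{-s}\big\}
\]
are independent. The probability of $A_s(t)$ is that of a standard normal variable exceeding $z_s$ in modulus, which is at least $e^{-z_s^2}/C$. By the Borel--Cantelli lemma and Fubini's theorem, almost every path has the following property: for almost all $t$, infinitely many $A_s(t)$ occur.

Fix such a path and a step function $y$. Consider the intervals $[t,t+r_s]$ for which $A_s(t)$ occurs and on which $y$ is constant. They form a Vitali cover of almost all of $(0,1)$. So finitely many disjoint ones have total length at least $1/2$. Each contains a subinterval over which the increment of $W-y$ has norm at least $2^{-s}$, and $\psi(2^{-s})=r_s/L$. Hence $V_\psi(W-y)\ge1/(2L)$.

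By convexity, $\|f\|_\psi<a\le1$ implies $V_\psi(f)\le a$. Therefore $\|W-y\|_\psi\ge\min\{1,1/(2L)\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Level}]
The function $f_n(t)=t-\lfloor nt\rfloor/n$ has total variation $2$ and increments of modulus at most $1/n$. By convexity, $V_\psi(bf_n)\le2n\psi(b/n)$ for every $b>0$. This tends to $0$, because $\psi(y)=O(y^2)$ as $y\to0$ by Lemma \ref{Gauge}. So $\|f_n\|_\psi\to0$, and we may replace $\lfloor nt\rfloor/n$ and $\lfloor kpt\rfloor/(kp)$ by $t$.

Let $g\colon[0,1]\to[0,1]$ be nondecreasing and $f(0)=0$. Since $\psi$ is superadditive, $V_\psi(gf(1)/a)\le\psi(\|f(1)\|/a)\le V_\psi(f/a)$ for all $a>0$. Thus
\begin{equation}
\|f-gf(1)\|_\psi\le2\|f\|_\psi.\label{bridge}
\end{equation}
So the statistic is a continuous functional, and Theorems \ref{CLT} and \ref{Boot} apply.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Power}]
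By the triangle inequality and Corollary \ref{Level}, $T_{n,\psi}\ge\Delta_n-O_P(1)$. It remains to show that the bootstrap quantile is $O_P(1+\sqrt p\,s_n)$. Given the drawn block indices, the bootstrap process is linear in the data. By Corollary \ref{Level} and \eqref{bridge}, it suffices to bound the process built from the $\mu_{n,i}$. Note that $s_n>0$ for large $n$.

For $c\ge2$, apply Lemma \ref{Rest} to $x_i=\mu_{n,i}/(c\sqrt p\,s_n\sqrt{kp})$. The numbers $v_j=\sum_{i\in B_j}\|x_i\|$ satisfy $\sum_jv_j^2\le2/c^2\le1$. By superadditivity and Lemma \ref{Gauge},
\[
V_\psi(4x;B_j)\le\psi(4v_j)\le80[\psi_{4,1}]v_j^2 .
\]
Hence $E^*V_\psi(Y^*-\tilde Y^*)\le C[\psi_{4,1}]/c^2$.

Furthermore, $E^*\|\tilde Y^*(1)\|^2\le2/c^2$, and $V_\psi(\tilde Y^*)=V_{\psi_{1,1}}(\tilde Y^*)$ if $\sup_t\|\tilde Y^*(t)\|\le1/2$. By \eqref{mart} and the inequalities of Doob and Markov,
\[
P^*(\|Y^*\|_\psi>2)\le C(1+[\psi_{4,1}])/c^2 .
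\]
So the bootstrap process of the $\mu_{n,i}$ has $\psi$-variation norm $O_{P^*}(\sqrt p\,s_n)$, which completes the proof.
\end{proof}

\end{document}
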